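\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\ld}{ld}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\title{A Short Proof of the Multitask Gap under Orthogonality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several tasks are readouts of one hidden feature, a joint description can store that feature once, whereas separate descriptions must repeat it. Dittrich, Potocki, and Grohs showed that this advantage is compatible with orthogonality of the tasks. For $M$ Sawtooth-Walsh readouts of a Rademacher-Haar series, optimal joint coding improves on optimal separate coding in the uniform norm by an asymptotic factor of at least $M/4$.

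We give a short, self-contained proof of their theorem, including its non-asymptotic bound and its assertion about every individual target. The proof rests on one norm identity and one application of the pigeonhole principle. Given a target, we negate all but one of its fine wavelet levels. Varying the exceptional level together with the coarse levels produces a packing that uses up every codeword and stays far from the target. The argument applies to all optimal codecs, without identifying any of them.
\end{abstract}

\noindent\textbf{Keywords:} Multitask Learning, Finite-Bit Approximation, Haar Wavelet, Packing Arguments, Orthogonality Constraints

\section{Introduction}

A standard way to solve related learning problems is to compute a common representation and attach one head for each task \citep{Caruana97}. The benefit of this design is usually measured in samples \citep{Maurer16}. It can also be measured in the number of bits needed to describe the target functions to a given accuracy.

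\citet{DPG26} took the second point of view and asked whether sharing still helps when the targets are required to be orthogonal. Their Multitask-Gap theorem gives a positive answer for an explicit class of functions. The purpose of this note is to prove that theorem by a simpler argument.

\subsection{Contributions}

The targets are tuples $F=(f_0\circ g,\ldots,f_{M-1}\circ g)$, where the feature $g$ is a Haar series with arbitrary signs and the heads $f_i$ are fixed. The result, stated in full as Theorem~\ref{thm:gap}, is the following.

\begin{theorem}[Informal; \citealp{DPG26}]
Let $L=\lceil\log_2 M\rceil$, $m\ge2$, and $N=Mm$. The uniform error of an optimal separate codec with $m$ bits per task is at least
\[
\frac M4\cdot\frac{1+1/N}{1+2M^2/N}
\]
times that of an optimal joint codec with $N$ bits. This holds for at least one target, and it holds for all targets when $m$ has the form $2^K-2^L$.
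\end{theorem}

The joint upper bound comes from truncating $g$, so the difficulty lies in separate coding. There, one needs both a worst-case lower bound and a lower bound for each target. We obtain the two from a single statement, Lemma~\ref{lem:packing}: a codec that has no more bits and no larger worst-case error than a truncation has \emph{exactly} the error of that truncation on \emph{every} input. Its proof computes two distances with the same identity and then counts codewords.

\subsection{Related work}

The only earlier proof that we know of is the one by \citet{DPG26}. It finds the supremum of a wavelet tail by following nested intervals, and it bounds the distance between two arbitrary series in terms of the first level at which they differ. A first packing argument then shows that truncation is optimal for the feature class, and a second one treats the readouts. The assertion about all targets is verified for the truncation codec, which is one of the minimizers. Our proof needs neither the general distance estimate nor the optimality theorem for the feature class. It uses one packing, and it covers all minimizers.

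We retain from that paper the function class, the product formula for the readouts, the reduction of each coordinate to a wavelet tail, and the joint codec. All that we use is proved below. Their packings already pair the all-plus tail with its negative. What we add is a packing built from the target itself, in which one exceptional level per element makes the separation strict.

The comparison of packings with coverings is classical \citep{KT59}. Our norm identity is a variant of the tail supremum lemma of \citet{DPG26}, and of the familiar fact that the uniform norm of a Rademacher sum is the $\ell^1$-norm of its coefficients \citep[see, e.g.,][Eq.~(2.11)]{Dai20}. For orthogonality we use the classical view of binary digits as independent random variables \citep{Kac59}. Finally, \citet{GKV23} prove coding lower bounds beyond the worst case for Besov and Sobolev balls. Their bounds hold with high probability or almost surely, while the bound needed here concerns every signal at a fixed budget.

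\section{Preliminaries and Notation}

We write $\ld=\log_2$ and $[M]=\{0,\ldots,M-1\}$. The symbol $\|\cdot\|$ denotes the norm of $L^\infty([0,1])$. For vector-valued functions we set $\|F\|=\max_i\|F_i\|$, as in \citet{DPG26}. Orthogonality refers to $L^2([0,1])$. The \emph{intervals of level $l$} are the sets $2^{-l}[j,j+1)$ with $j\in[2^l]$.

An encoder into $\{0,1\}^n$ and its decoder affect the error only through their composition, and every map with at most $2^n$ values is such a composition. We therefore work with the following equivalent notion \citep[cf.][]{GKV23}.

\begin{definition}[Codecs and Distortion]
Let $\cS$ be a subset of a Banach space $\cX$. An \emph{$n$-bit codec} for $\cS$ is a map $\Delta\colon\cS\to\cX$ with at most $2^n$ values, called \emph{codewords}. Its \emph{error} at $x$ is $\|x-\Delta(x)\|_{\cX}$, and its \emph{distortion} is the supremum of the error over $x\in\cS$.
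\end{definition}

\section{The Gap between Joint and Separate Coding}

We first recall the coding schemes and the function class of \citet{DPG26} and state their theorem. Section~\ref{sec:properties} contains three lemmas, Section~\ref{sec:bounds} turns them into coding bounds, and Section~\ref{sec:proof} completes the proof.

\begin{definition}[Joint and Separate Codecs]
Let $\cF\subset L^\infty([0,1];\R^M)$ and $\cF_i=\{F_i\mid F\in\cF\}$. A \emph{joint codec} with budget $N\in\N$ is an $N$-bit codec for $\cF$. A \emph{separate codec} with budget $n\in\N^M$ is a map $F\mapsto(\Delta_i(F_i))_{i\in[M]}$, where $\Delta_i$ is an $n_i$-bit codec for $\cF_i\subset L^\infty([0,1])$. A codec is \emph{optimal} if it minimizes the distortion on $\cF$ among the codecs of the same kind and budget.
\end{definition}

\begin{definition}[Rademacher-Haar Series]
Let $\varphi=\chi_{[0,1/2)}-\chi_{[1/2,1)}$. A \emph{layer of level $l\in\N_0$} is a function
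\[
h_l=2^{-l-1}\sum_{j\in[2^l]}b_{l,j}\,\varphi(2^l\cdot{}-j),\qquad b_{l,j}\in\{\pm1\}.
\]
For $L\in\N_0$, let $\cT_L$ be the set of all series $t=\sum_{l\ge L}h_l$ with one layer of each level $l\geq L$. The Rademacher-Haar class is $\cG=\cT_0$. For $K\ge L$, the \emph{truncation} of $t$ is $t_{<K}=\sum_{L\le l<K}h_l$.
\end{definition}

Since the Haar functions are orthogonal, different signs give different sums. A truncation is specified by $2^K-2^L$ signs, is constant on the intervals of level $K$, and satisfies
\begin{equation}\label{eq:truncation}
\|t-t_{<K}\|\le\sum_{l\ge K}2^{-l-1}=2^{-K}.
\end{equation}
Each head is the product of a sawtooth and a Walsh function, which we write out piece by piece.

\begin{definition}[Sawtooth-Walsh Functions]
Let $L\in\N_0$ and $A=\sqrt3\,2^L$, and let $W\in\{\pm1\}^{2^L\times2^L}$ be a Hadamard matrix, so that $W^\top W=2^LI$. Partition $[-1,1)$ into the intervals $V_j=[y_j-2^{-L},y_j+2^{-L})$ with midpoints $y_j=-1+(2j+1)2^{-L}$, $j\in[2^L]$. The Sawtooth-Walsh functions of order $L$ are
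\[
f_i(y)=A\,W_{ji}\,(y-y_j)\qquad\text{for } y\in V_j,\quad i,j\in[2^L].
\]
\end{definition}

\begin{theorem}[Multitask Gap]\label{thm:gap}
Let $M\in\N$ and $L=\lceil\ld M\rceil$, let the $f_i$ be the Sawtooth-Walsh functions of order $L$, and set
\[
\cF=\{(f_0\circ g,\ldots,f_{M-1}\circ g)\mid g\in\cG\}.
\]
Let $n\in\N^M$ with $m:=\min_i n_i\ge2$, and let $N=Mm$. Then each $F\in\cF$ has orthonormal coordinates, and there exist an optimal separate codec $\Delta_{\mathrm S}$ with budget $n$ and an optimal joint codec $\Delta_{\mathrm J}$ with budget $N$. For every such pair,
\begin{equation}\label{eq:gap}
\frac{\|F-\Delta_{\mathrm S}(F)\|}{\|F-\Delta_{\mathrm J}(F)\|}
\ge\frac M4\cdot\frac{1+\frac1N}{1+\frac{2M^2}{N}}
\end{equation}
holds for some $F\in\cF$. If $m=2^K-2^L$ for some $K\in\N$, then \eqref{eq:gap} holds for all $F\in\cF$, even with $M/2$ in place of $M/4$.
\end{theorem}

The numerator will be positive for the targets in question, and we read the quotient as $+\infty$ if the denominator vanishes.

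\subsection{Properties of the Series and the Readouts}\label{sec:properties}

We begin with the observation that the uniform norm is additive across levels.

\begin{lemma}[Norm Identity]\label{lem:norm}
Let $u$ be constant on the intervals of level $K$. For $l\ge K$, let $h_l$ be a layer of level $l$, and let $(a_l)_{l\ge K}$ be a bounded real sequence. Then
\[
\Big\|u+\sum_{l\ge K}a_lh_l\Big\|=\|u\|+\sum_{l\ge K}|a_l|\,2^{-l-1}.
\]
\end{lemma}

\begin{proof}
On each interval of level $K$, the layer $h_K$ equals $2^{-K-1}$ on one half and $-2^{-K-1}$ on the other. Hence $\|u+a_Kh_K\|=\|u\|+|a_K|2^{-K-1}$. As $u+a_Kh_K$ is constant on the intervals of level $K+1$, we can iterate and pass to the uniform limit.
\end{proof}

The next lemma is the main step. The $Q$ possible truncations are at least $2r$ apart, which just fails to force distinct codewords at error $r$. We attach to each of them the negated tail of the target, which moves them all away from the target. Leaving a different level unchanged in each tail supplies the missing separation.

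\begin{lemma}[Reflected Packing]\label{lem:packing}
Let $0\le L<K$ and $r=2^{-K}$. If a $(2^K-2^L)$-bit codec $\Delta$ for $\cT_L$ has distortion at most $r$, then $\|t-\Delta(t)\|=r$ for every $t\in\cT_L$.
\end{lemma}

\begin{proof}
Let $Q=2^{2^K-2^L}$, and let $p_0,\ldots,p_{Q-1}$ be the possible sums of layers of levels $L,\ldots,K-1$. For $j\ne k$, the function $p_j-p_k$ is nonzero with values in $2r\mathbb Z$, so $\|p_j-p_k\|\ge2r$.

Fix $t=\sum_{l\ge L}h_l\in\cT_L$ and an integer $R\ge K$. For $k\in[Q]$, set
\[
t_k=p_k+h_{R+k}-\sum_{l\ge K,\ l\ne R+k}h_l .
\]
The negative of a layer is a layer, so $t_k\in\cT_L$. Lemma~\ref{lem:norm} gives
\begin{align}
\|t_j-t_k\|&=\|p_j-p_k+2h_{R+j}-2h_{R+k}\|>2r\qquad(j\ne k),\label{eq:separated}\\
\|t-t_k\|&=\Big\|t_{<K}-p_k+2\sum_{l\ge K,\ l\ne R+k}h_l\Big\|\ge2r-2^{-R}.\label{eq:far}
\end{align}
By \eqref{eq:separated}, the $Q$ codewords $\Delta(t_k)$ are distinct, so there are no others. Thus $\Delta(t)=\Delta(t_k)$ for some $k$, and \eqref{eq:far} yields
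\[
r\ge\|t-\Delta(t)\|\ge\|t-t_k\|-\|t_k-\Delta(t_k)\|\ge r-2^{-R}.
\]
Now let $R\to\infty$.
\end{proof}

The last lemma connects $\cT_L$ to the targets. From here on, $M$, $L$, $\cF$, $n$, $m$, and $N$ are as in Theorem~\ref{thm:gap}.

\begin{lemma}[Structure of the Readouts]\label{lem:readouts}
For each $g\in\cG$, the functions $f_i\circ g$ are orthonormal, and
\begin{equation}\label{eq:product}
f_i\circ g=A\,s_i\,(g-g_{<L})\qquad\text{almost everywhere},
\end{equation}
where $s_i$ is a $\{\pm1\}$-valued function that is determined by $g_{<L}$ and is constant on the intervals of level $L$. Moreover, $\cF_i=A\,\cT_L$ for every $i\in[M]$.
\end{lemma}

\begin{proof}
Write $g=\sum_{l\ge0}h_l$ and $d_l=\frac12+2^lh_l$. On an interval of level $l$, the functions $d_0,\ldots,d_{l-1}$ are constant, while $d_l$ is $0$ on one half and $1$ on the other. So the $d_l$ are independent fair bits under Lebesgue measure. Since $(g+1)/2=\sum_l2^{-l-1}d_l$, the function $g$ is uniformly distributed on $[-1,1]$. Therefore
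\[
\langle f_i\circ g,f_k\circ g\rangle=\frac12\int_{-1}^1f_if_k
=\frac{A^2}{2}\cdot\frac{2\cdot2^{-3L}}{3}\sum_{j\in[2^L]}W_{ji}W_{jk}=\delta_{ik}.
\]
Next, $g_{<L}(x)=y_{j(x)}$ with $j(x)=\sum_{l<L}2^{L-1-l}d_l(x)$. By \eqref{eq:truncation}, and because $g$ takes each value only on a null set, $g(x)\in V_{j(x)}$ for almost all $x$. This proves \eqref{eq:product} with $s_i(x)=W_{j(x),i}$.

Finally, with $g_{<L}$ fixed, $g-g_{<L}$ ranges over $\cT_L$. Multiplication by $s_i$ flips a fixed set of signs on the levels $l\ge L$, so it maps $\cT_L$ onto itself.
\end{proof}

\subsection{Bounds for the Two Coding Schemes}\label{sec:bounds}

\begin{theorem}[Separate Coding]\label{thm:separate}
Let $K=\lceil\ld(m+2^L)\rceil$. Every separate codec with budget $n$ has error at least $A2^{-K}$ at some $F\in\cF$. If $m=2^K-2^L$, then every optimal one has error exactly $A2^{-K}$ at all $F\in\cF$.
\end{theorem}

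\begin{proof}
Choose $i$ with $n_i=m\le2^K-2^L$, and recall that $\cF_i=A\cT_L$. If a separate codec has distortion at most $A2^{-K}$, then Lemma~\ref{lem:packing}, applied to $t\mapsto A^{-1}\Delta_i(At)$, shows that its error equals $A2^{-K}$ at every $F$. Otherwise its error exceeds $A2^{-K}$ at some $F$. This proves the first claim.

If $m=2^K-2^L$, then each coordinate has enough bits for the truncation $At\mapsto At_{<K}$. By \eqref{eq:truncation}, an optimal separate codec therefore falls under the first alternative.
\end{proof}

\begin{theorem}[Joint Coding]\label{thm:joint}
There is a joint codec with budget $N$ and distortion at most $2A/(N+1)$.
\end{theorem}

\begin{proof}
Let $P=\lfloor\ld(N+1)\rfloor$. Since $N\ge2M>2^L$, we have $P\ge L$. Given $F$, the encoder chooses a feature $g$ that generates $F$ and stores the $2^P-1\le N$ signs of $g_{<P}$. These determine $g_{<L}$ and all the $s_i$, so the decoder can return $\big(As_i(g_{<P}-g_{<L})\big)_{i\in[M]}$. By \eqref{eq:product} and \eqref{eq:truncation}, the error is at most $A2^{-P}\le2A/(N+1)$.
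\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{sec:proof}

\begin{proof}
Orthonormality was shown in Lemma~\ref{lem:readouts}. Let $K=\lceil\ld(m+2^L)\rceil$, so that $2^K\le2(m+2^L)\le2(N/M+2M)$. For optimal codecs, Theorems~\ref{thm:separate} and~\ref{thm:joint} give
\[
\frac{\|F-\Delta_{\mathrm S}(F)\|}{\|F-\Delta_{\mathrm J}(F)\|}
\ge\frac{N+1}{2\cdot2^{K}}
\ge\frac{N+1}{4\,(N/M+2M)}
=\frac M4\cdot\frac{1+\frac1N}{1+\frac{2M^2}N}
\]
for some $F$, and for all $F$ if $m=2^K-2^L$. In the latter case $2^K=m+2^L$, which saves a factor of two.

It remains to check that optimal codecs exist. Let $\cS$ be $\cF$ or one of the $\cF_i$. It lies in the closed ball $B$ of radius $\sqrt3$ about the origin of its $L^\infty$-space. By the Banach--Alaoglu theorem, closed balls in a dual space are weak-$*$ compact, and this applies to $B$. The least distortion with given codewords $c_1,\ldots,c_q$ is $\sup_{x\in\cS}\min_k\|x-c_k\|$. Clipping the codewords to $[-\sqrt3,\sqrt3]$ does not increase this quantity. It is also weak-$*$ lower semicontinuous, because the norm is, and finite minima and arbitrary suprema preserve that property. Hence its infimum is attained on $B^q$. This gives an optimal joint codec and, coordinate by coordinate, an optimal separate codec.
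\end{proof}

\section{Conclusion}

The multitask gap of \citet{DPG26} follows from a short chain of observations. Each coordinate of the target ranges over a full class of scaled wavelet tails. A codec that matches truncation on this class must spend all its codewords on near-reflections of any given tail, so it cannot do better than truncation on that tail. A joint codec, meanwhile, uses the bits of all $M$ tasks on one truncation of the feature.

Lemma~\ref{lem:packing} relies on the freedom to negate each level and on the additivity of the norm across levels. It would be interesting to know whether a version of it survives for smoother wavelets, where exact additivity is no longer available.

\begin{thebibliography}{9}

\bibitem[Caruana(1997)]{Caruana97}
R.~Caruana.
Multitask learning.
\emph{Machine Learning}, 28:41--75, 1997.

\bibitem[Dai et~al.(2020)]{Dai20}
F.~Dai, A.~Prymak, A.~Shadrin, V.~Temlyakov, and S.~Tikhonov.
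Entropy numbers and Marcinkiewicz-type discretization theorem.
arXiv:2001.10636, 2020.

\bibitem[Dittrich et~al.(2026)]{DPG26}
T.~Dittrich, O.~Potocki, and P.~Grohs.
The information-theoretic benefit of shared representations under orthogonality constraints.
arXiv:2606.16028, 2026.

\bibitem[Grohs et~al.(2023)]{GKV23}
P.~Grohs, A.~Klotz, and F.~Voigtlaender.
Phase transitions in rate distortion theory and deep learning.
\emph{Foundations of Computational Mathematics}, 23:329--392, 2023. arXiv:2008.01011.

\bibitem[Kac(1959)]{Kac59}
M.~Kac.
\emph{Statistical Independence in Probability, Analysis and Number Theory}.
Carus Mathematical Monographs 12. Mathematical Association of America, 1959.

\bibitem[Kolmogorov and Tikhomirov(1959)]{KT59}
A.~N. Kolmogorov and V.~M. Tikhomirov.
$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces.
\emph{Uspekhi Matematicheskikh Nauk}, 14(2):3--86, 1959.

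\bibitem[Maurer et~al.(2016)]{Maurer16}
A.~Maurer, M.~Pontil, and B.~Romera-Paredes.
The benefit of multitask representation learning.
\emph{Journal of Machine Learning Research}, 17(81):1--32, 2016.

\end{thebibliography}

\end{document}
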